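\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\mathrm d}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Io}{I_{\mathrm o}}
\newcommand{\Imis}{I_{\mathrm m}}
\newcommand{\Ic}{I_{\mathrm c}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\avar}{var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{\textbf{A missing information principle for\\ Metropolis-within-Gibbs samplers}}
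\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\setlength{\parskip}{0.6em}
\setlength{\parindent}{0pt}

\begin{abstract}
We determine what it costs, for estimating the parameter of a latent variable model, to replace exact imputation by Metropolis steps. The cost depends on these steps only through the autocovariances $C(k)$ of the score, averaged over the observations. We first prove nonasymptotic bounds on the asymptotic variance and the convergence rate that require no spectral gap for the latent updates. We then show that in large samples the parameter converges to a Gaussian process with memory kernel $C$. Its asymptotic variance is $\Io^{-1}(\Ic+\sum_{k\in\mathbb Z}C(|k|))\Io^{-1}$, where $\Io$ and $\Ic$ are the observed and complete information. From a warm start, the parameter mixes in a bounded number of iterations as soon as the local updates are ergodic, although the joint mixing time diverges unless their spectral gaps are bounded below. We apply the results to a hierarchical regression model and to a discretely observed Ornstein--Uhlenbeck process, for which we find the exact polynomial rate.
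\end{abstract}

\section{Introduction}

\subsection{Motivation}
Data augmentation alternates between a parameter $\theta\in\R^p$ and latent variables $x_1,\dots,x_N$, which are independent given $\theta$ and the data. When the latent variables are drawn exactly, its large-sample behaviour is given by the \emph{missing information principle}. Let $\Io$, $\Imis$ and $\Ic=\Io+\Imis$ be the observed, missing and complete information per observation. The rescaled parameter is then asymptotically a Gaussian autoregression with coefficient $\Ic^{-1}\Imis$ \cite{DLR,SR,Kam}. Outside conjugate models, each $x_i$ is usually moved by a Metropolis step instead. This gives a Metropolis-within-Gibbs (MwG) sampler, and one would like to know how much efficiency is lost.

Gao, Roberts and Wang \cite{GRW} bound the loss by composing weak Poincar\'e inequalities (WPIs) for the Gibbs sampler and for the conditional updates. For a product of $N$ local updates they show that the $N$ WPI functions add. The bound therefore deteriorates with $N$ unless the local spectral gaps are bounded below. With unbounded data such a lower bound often fails, and it fails in their Ornstein--Uhlenbeck example. Proposition~\ref{prop:joint} below shows that no bound on the joint chain can avoid this deterioration.

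The latent variables, however, are often only a means of sampling $\theta$. A few slow coordinates among $N$ need not affect $\theta$ at all. We therefore study the sequence $(\theta_n)$ itself. Unlike its Gibbs counterpart it is not a Markov chain, and in general it has no finite-dimensional Markov reduction.

\subsection{Main result and structure}
Let $C(k)$ be the lag-$k$ autocovariance of the conditional score under one local update with $\theta$ frozen, averaged over the observations. Thus $C(0)=\Imis$, and exact imputation has $C(k)=0$ for $k\ge1$. Suppose that $\theta$ is updated exactly, and put $h_n=\sqrt N(\theta_n-\hat\theta_N)$. Theorem~\ref{thm:limit} shows that $(h_n)$ converges to the solution of
\begin{equation}\label{eq:gle}
 \Io h_n+\sum_{j=1}^nC(n-j)(h_j-h_{j-1})=\zeta_n,\qquad n\ge1,
\end{equation}
where $(\zeta_n)$ is centred, Gaussian and independent of $h_0\sim\mathcal N(0,\Io^{-1})$, with covariance $C(|n-m|)+\Ic\mathbf 1_{\{n=m\}}$. This extends the missing information principle to MwG samplers, and it leads to the following results.
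\begin{enumerate}
\item The parameter mixes in bounded time if and only if $C(k)\to0$. If $C(k)$ decays as $k^{-\alpha}$, the limiting rate of convergence is exactly $n^{-\alpha}$ (Theorem~\ref{thm:rate}).
\item Under tail conditions, the asymptotic variance of ergodic averages of $h_n$ converges to
\[
 \Io^{-1}(\Ic+\Omega)\Io^{-1},\qquad \Omega:=C(0)+2\sum_{k\ge1}C(k),
\]
and it diverges if $\Omega$ is infinite (Theorem~\ref{thm:var}). The whole effect of the Metropolis steps is to replace $\Imis$ by $\Omega$.
\end{enumerate}
The second result interchanges the limits $n\to\infty$ and $N\to\infty$ for chains whose spectral gaps may vanish. It rests on a nonasymptotic inequality, Theorem~\ref{thm:main}, which holds for all $N$ and $p$. The limit theorem and the mixing criterion also cover a random walk Metropolis update of $\theta$.

Our convergence rates concern warm starts, and we do not treat burn-in from a cold start. The nonasymptotic rate is never faster than $1/n$. When $\theta$ is not updated exactly, we bound the limiting variance on both sides but do not evaluate it.

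Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:comp} proves the nonasymptotic bounds, and Section~\ref{sec:limit} treats the large-sample limit. Section~\ref{sec:toy} gives a toy example in which the variance bound is attained. Sections~\ref{sec:hier} and~\ref{sec:diff} contain the applications, and the remaining proofs are in the appendix.

\subsection{Related work}
For exact imputation, the large-sample theory is due to Sahu and Roberts \cite{SR}, Kamatani \cite{Kam}, and Ascolani and Zanella \cite{AZ}. The closest result for MwG samplers is that of Ascolani, Roberts and Zanella \cite{ARZ}, who bound mixing times uniformly in $N$ through the smallest conductance among the local updates. Comparisons of spectral gaps and asymptotic variances appear in \cite{QJW}. The WPI comparisons of \cite{GRW} build on \cite{ALPW}, and their tensorization has a continuous-time antecedent in \cite{BCR}. These MwG results bound the convergence of the latent variables together with that of the parameter, and they do not identify a limit.

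We use several known ideas. Variational bounds on asymptotic variances go back to Kipnis and Varadhan \cite{KV}, and the calculus for two alternating reversible kernels is close to \cite{MDO,And}. We obtain flows from a Poincar\'e inequality in the way that Stein kernels are obtained in \cite{CFP}. The summed autocovariance of the score is the friction tensor of Sivak and Crooks \cite{SC}, which \cite{LLH} uses on physical grounds to design extended ensembles. Equation~\eqref{eq:gle} is a discrete generalized Langevin equation \cite{Zw}, and the tail estimate for it is of the kind studied in \cite{CNW}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Two-component samplers}
Let $\mathcal X$ be a Polish space with a $\sigma$-finite measure $\nu$. The target on $\R^p\times\mathcal X$ is
\[
 \Pi(\dd\theta,\dd x)=\pi(\theta)\,q_\theta(x)\,\dd\theta\,\nu(\dd x),
\]
where the marginal density $\pi$ is positive and continuous. We identify densities with measures and write $\pi(f)$ for integrals. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $\mathrm L^2(\Pi)$, the space $\mathrm L^2_0$ consists of centred functions, and $\|f\|_\osc=\operatorname{ess\,sup}f-\operatorname{ess\,inf}f$. For matrices, $\|\cdot\|$ is the operator norm and $\preceq$ the semidefinite order.

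Let $H_1$ update $\theta$ given $x$, and let $H_2$ update $x$ given $\theta$ by a kernel $K_\theta$. As in \cite{GRW}, \emph{all conditional kernels are assumed to be reversible for their conditional distributions and positive semidefinite}. Examples are independent Metropolis--Hastings (IMH), random walk Metropolis (RWM) with Gaussian increments, and lazy reversible kernels. Let $G_1$ be the exact update of $\theta$, that is, conditional expectation given $x$. The samplers are
\[
 P_{1,2}=H_1H_2,\qquad P_2=G_1H_2 .
\]
We write $(\theta_n,X_n)$ for the stationary chain. Both $(\theta_n,X_n)$ and $(\theta_{n+1},X_n)$ have law $\Pi$.

For a function $f\in\mathrm L_0^2(\pi)$ of the parameter, put
\[
 c_n(f):=\langle f,P_{1,2}^nf\rangle,\qquad \avar(P_{1,2},f):=c_0(f)+2\sum_{n\ge1}c_n(f).
\]
Other functions are centred first. We measure the convergence of the parameter by
\begin{equation}\label{eq:d}
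 d(n):=\sup\{\|P_{1,2}^nf\|:\ f\in\mathrm L_0^2(\pi),\ \|f\|_\osc\le1\}.
\end{equation}
This is the quantity studied in \cite{GRW}, restricted to functions of $\theta$. If the chain starts from a density $g$ with respect to $\Pi$, the law of $\theta_n$ is within $\|g\|\,d(n)$ of $\pi$ in total variation.

\begin{lemma}\label{lem:basic}
Let $f\in\mathrm L^2_0(\pi)$. The sequence $c_n(f)$ is nonnegative and nonincreasing. For $n\ge1$ we have $\|P_{1,2}^nf\|^2\le c_{2n-1}(f)$, with equality if $H_1=G_1$. For $z\in[0,1)$, the choice $H_1=G_1$ minimizes $\sum_nz^nc_n(f)$. Finally, $(P_2^*)^nf=H_2P_2^nf$.
\end{lemma}
\begin{proof}
We have $H_2f=f$. This gives the last claim, and also $c_n(f)=\langle f,T^nf\rangle$ for the positive contraction $T=H_2^{1/2}H_1H_2^{1/2}$. The bound on $\|P_{1,2}^nf\|^2$ follows from $H_1^2\preceq H_1$. Lastly, $H_1-G_1=(\Id-G_1)H_1(\Id-G_1)\succeq0$, and $T\mapsto(\Id-zT)^{-1}$ is operator monotone.
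\end{proof}

It follows that $\avar(P_{1,2},f)=\lim_nn^{-1}\Var\sum_{k<n}f(\theta_k)$ in $[0,\infty]$. Its square root therefore satisfies the triangle inequality in $f$.

\subsection{The score and its autocovariances}\label{sec:score}
We assume that $q_\theta(x)$ is positive and continuously differentiable in $\theta$. The conditional score is $S_\theta:=\nabla_\theta\log q_\theta$, and we assume that $q_\theta(|S_\theta|^2)$ is locally bounded. For bounded $g:\mathcal X\to\R$, the function $\bar g(\theta):=q_\theta(g)$ is then $C^1$, with
\begin{equation}\label{eq:grad}
 \nabla\bar g(\theta)=q_\theta(gS_\theta).
\end{equation}
Indeed, $\sqrt{q_\theta}$ is continuous in $\mathrm L^2(\nu)$ by Scheff\'e's lemma. Its gradient is pointwise continuous and locally bounded in $\mathrm L^2(\nu)$, hence weakly continuous. So the right side of \eqref{eq:grad} is continuous, and Fubini's theorem identifies it as the gradient. In particular $q_\theta(S_\theta)=0$.

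Define the matrices
\[
 C_\theta(k):=q_\theta\big(S_\theta\,(K_\theta^kS_\theta)^\top\big),\qquad k\ge0 .
\]
By the spectral theorem, both $C_\theta(k)$ and $C_\theta(k)-C_\theta(k+1)$ are positive semidefinite and nonincreasing in $k$. If $q_\theta=\bigotimes_iq_{\theta,i}$ and $K_\theta=\bigotimes_iK_{\theta,i}$, the score is a sum of independent centred terms, so
\begin{equation}\label{eq:add}
 C_\theta(k)=\sum_{i=1}^NC_{\theta,i}(k).
\end{equation}

\section{Comparison results for the parameter}\label{sec:comp}
We compare the sampler with a diffusion on the marginal posterior $\pi$ whose metric is built from $C_\theta$. The argument has two steps. We split a function of $\theta$ into two terms, each of which is averaged out by one of the two updates. We then show that the costs of the two terms add.

\begin{assumption}\label{as:H1}
For every $x$, the update of $\theta$ given $x$ has spectral gap at least $\gamma_1>0$. We put $\tau_1:=2/\gamma_1-1$, so that $\tau_1=1$ for the exact update.
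\end{assumption}

For $z\in[0,1]$ let
\[
 \Sigma_\theta(z):=(\tau_1-1)C_\theta(0)+2\sum_{k\ge0}z^kC_\theta(k).
\]
Let $\kappa(z)\in[0,\infty]$ be the infimum of those $\kappa$ for which some measurable field of positive definite matrices $M(\theta)\succeq\Sigma_\theta(z)$ satisfies
\begin{equation}\label{eq:PI}
 \Var_\pi(u)\le\kappa\,\pi\big(\nabla u^\top M^{-1}\nabla u\big)\qquad\text{for all bounded }u\in C^1(\R^p).
\end{equation}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:H1}, for all $f\in\mathrm L^2_0(\pi)$ and $n\ge1$,
\[
 \avar(P_{1,2},f)\le\big(\tau_1+\kappa(1)\big)\|f\|^2,\qquad
 \|P_{1,2}^nf\|^2\le\frac{\tau_1+\kappa(1-1/n)}{n}\,\|f\|^2 .
\]
\end{theorem}

\begin{remark}
The theorem assumes no spectral gap, WPI or irreducibility for $K_\theta$. The kernel enters only through its action on the $p$ components of the score.
\end{remark}

\begin{definition}
A measurable $v:\R^p\to\R^p$ is a \emph{flow} for $f\in\mathrm L_0^2(\pi)$ if $\pi(v^\top C_\theta(0)v)<\infty$ and $\pi(f\bar g)=\pi(v\cdot\nabla\bar g)$ for all bounded $g:\mathcal X\to\R$.
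\end{definition}

\begin{lemma}\label{lem:flow}
Under Assumption~\ref{as:H1}, if $v$ is a flow for $f$, then for $z\in[0,1]$,
\begin{equation}\label{eq:flow}
 \frac{1+z}2\sum_{n\ge0}z^n\big(c_n(f)+c_{n+1}(f)\big)\le\tau_1\|f\|^2+\pi\big(v^\top\Sigma_\theta(z)v\big).
\end{equation}
At $z=1$ the left side is $\avar(P_{1,2},f)$.
\end{lemma}
\begin{proof}
By monotone convergence we may take $z<1$. Put $w(\theta,x):=v(\theta)\cdot S_\theta(x)\in\mathrm L^2(\Pi)$. By \eqref{eq:grad}, $\langle w,g\rangle=\pi(v\cdot\nabla\bar g)=\langle f,g\rangle$ for every bounded function $g$ of $x$. Also $\langle f,w\rangle=0$, since the score is centred. Hence
\[
 G_1(f-w)=0,\qquad\|f-w\|^2=\|f\|^2+\pi(v^\top C_\theta(0)v).
\]
Let $A=H_1$ and $B=zH_2$. Define $u_2:=\frac12(\Id-AB)^{-1}(\Id+A)f$ and $u_1:=\frac12f+Bu_2$, so that $u_2=\frac12f+Au_1$. With $u:=u_1+u_2-\frac12f$ we obtain
\[
 u=(\Id+A)u_1=(\Id+B)u_2,\qquad f=(\Id-A)u_1+(\Id-B)u_2 .
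\]
Thus $\langle f,u\rangle=e_1+e_2$, where $e_1:=\langle u_1,(\Id-A^2)u_1\rangle$ and $e_2:=\langle u_2,(\Id-B^2)u_2\rangle$. Since $Bf=zf$ and $Af=P_{1,2}f$, the number $\langle f,u\rangle=(1+z)\langle f,u_2\rangle$ is the left side of \eqref{eq:flow}.

The operator $A$ preserves $\ker G_1$, and its spectrum there lies in $[0,1-\gamma_1]$. On this interval $(1+\lambda)^2\le\tau_1(1-\lambda^2)$. Therefore, by Cauchy--Schwarz,
\[
 \langle f-w,u\rangle^2\le\tau_1\|f-w\|^2e_1,\qquad
 \langle w,u\rangle^2\le\langle w,(\Id+B)(\Id-B)^{-1}w\rangle\,e_2 .
\]
Adding the square roots and applying Cauchy--Schwarz again gives
\[
 \langle f,u\rangle\le\tau_1\|f-w\|^2+\langle w,(\Id+B)(\Id-B)^{-1}w\rangle .
\]
The last term equals $\pi\big(v^\top\{2\sum_kz^kC_\theta(k)-C_\theta(0)\}v\big)$, which proves \eqref{eq:flow}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $M\succeq\Sigma_\theta(z)$ and $\kappa$ satisfy \eqref{eq:PI}. Consider the Hilbert space of vector fields $F$ with squared norm $\pi(F^\top M^{-1}F)$. It contains each $\nabla\bar g$, because \eqref{eq:grad} gives $(a\cdot\nabla\bar g)^2\le\|g\|_\infty^2\,a^\top Ma$ for all $a\in\R^p$. By \eqref{eq:PI}, the functional $\nabla\bar g\mapsto\pi(f\bar g)$ is well defined and has norm at most $\sqrt\kappa\,\|f\|$. The Riesz theorem yields a flow $v$ for $f$ with $\pi(v^\top Mv)\le\kappa\|f\|^2$. The left side of \eqref{eq:flow} is therefore at most $(\tau_1+\kappa(z))\|f\|^2$.

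Taking $z=1$ gives the first bound. For $z=1-1/n$, Lemma~\ref{lem:basic} shows that the left side of \eqref{eq:flow} is at least $(1+z)(1-z^{2n-1})\,n\,\|P_{1,2}^nf\|^2$. The factor $(1+z)(1-z^{2n-1})$ equals $1$ when $n=1$, and it is at least $\frac32(1-e^{-3/2})>1$ when $n\ge2$.
\end{proof}

\section{Tensor products and the large-sample limit}\label{sec:limit}

\subsection{Tensorization by averaging}
For tensor products, Theorem~\ref{thm:main} depends on the average local update.

\begin{corollary}\label{cor:tensor}
Let Assumption~\ref{as:H1} hold, and let $q_\theta$ and $K_\theta$ be products of $N$ factors. Suppose that $\Var_\pi(u)\le(c/N)\pi(|\nabla u|^2)$ for all bounded $u\in C^1$, and that $\|C_{\theta,i}(k)\|\le r_i(k)$ for all $\theta$. Put $\bar r:=N^{-1}\sum_ir_i$ and
\[
 b_n:=\tau_1+c(\tau_1-1)\bar r(0)+2c\sum_{k<n}\bar r(k).
\]
Then $\avar(P_{1,2},f)\le b_\infty\|f\|^2$ and $\|P_{1,2}^nf\|^2\le(b_n/n)\|f\|^2$ for all $f\in\mathrm L_0^2(\pi)$.
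\end{corollary}
\begin{proof}
For $z=1-1/n$ the weights $z^k$ are at most $1$ and sum to $n$. Hence $\sum_kz^kC_\theta(k)\preceq\sum_{k<n}C_\theta(k)$. Now use \eqref{eq:add}, and take $M$ to be a multiple of the identity in Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
Suppose that $K_{\theta,i}$ satisfies a WPI with rate function $F_i^{-1}$, so that $q_{\theta,i}((K_{\theta,i}^kg)^2)\le F_i^{-1}(k)\|g\|_\osc^2$ for centred $g$ \cite{ALPW}. If the local scores have oscillation at most $L$ in every unit direction, we may take $r_i(k)=L^2F_i^{-1}(\lfloor k/2\rfloor)$. The bound then involves an average over $i$, where \cite[Section 4]{GRW} has a sum.
\end{remark}

\subsection{The limit process}
Let the data $Y_1,Y_2,\dots$ be stationary and ergodic with marginal law $\mu$. For each $y$, let $(q_{\theta,y},K_{\theta,y})$ be as in Section~\ref{sec:prelim}, jointly measurable, with score $s_{\theta,y}$ and autocovariances $C_{\theta,y}(k)$. The target and the latent update are
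\[
 \Pi_N(\dd\theta,\dd x)=\pi_N(\theta)\,\dd\theta\prod_{i=1}^Nq_{\theta,Y_i}(x_i)\nu(\dd x_i),\qquad K_\theta=\bigotimes_{i=1}^NK_{\theta,Y_i}.
\]
The model need not be well specified. All assumptions and conclusions below are for almost every data sequence.

\begin{assumption}\label{as:bvm}
There are a point $\theta_*$, a positive definite matrix $\Io$ and estimates $\hat\theta_N\to\theta_*$ such that the posterior density $\varphi_N$ of $h:=\sqrt N(\theta-\hat\theta_N)$ converges in $\mathrm L^1$ to the density $\varphi$ of $\mathcal N(0,\Io^{-1})$.
\end{assumption}

\begin{assumption}\label{as:cont}
For a ball $\mathcal U$ around $\theta_*$, the function $\sup_{\theta\in\mathcal U}\tr C_{\theta,y}(0)$ is $\mu$-integrable. For $\mu$-almost every $y$, as $\theta\to\theta_*$, we have $C_{\theta,y}(0)\to C_{\theta_*,y}(0)$, and $K_{\theta,y}\phi\to K_{\theta_*,y}\phi$ in $q_{\theta_*,y}$-probability for every bounded $\phi$.
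\end{assumption}

Assumption~\ref{as:bvm} is the Bernstein--von Mises property. The condition on $K_{\theta,y}$ holds by dominated convergence for Metropolis--Hastings kernels whose proposal does not depend on $\theta$. Put
\[
 C(k):=\int C_{\theta_*,y}(k)\,\mu(\dd y),\qquad\Imis:=C(0),\qquad\Ic:=\Io+\Imis .
\]
We consider two parameter updates. One is the exact update. The other is RWM whose increments of $h$ have a fixed nondegenerate centred Gaussian law.

\begin{theorem}\label{thm:limit}
Under Assumptions~\ref{as:bvm} and~\ref{as:cont}, the stationary sequence $\sqrt N(\theta_n-\hat\theta_N)$ converges in finite-dimensional distributions to the following process. Let $(\xi_n)$ be centred and Gaussian with covariance $C(|n-m|)$, independent of $h_0\sim\mathcal N(0,\Io^{-1})$. Put
\begin{equation}\label{eq:Z}
 Z_n:=\xi_n+\Imis h_n-\sum_{j=1}^nC(n+1-j)(h_j-h_{j-1}).
\end{equation}
Then $h_{n+1}$ is obtained from $h_n$ by applying the parameter update, with fresh randomness, to the target $\mathcal N(\Ic^{-1}Z_n,\Ic^{-1})$.

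For the exact update the limit solves \eqref{eq:gle}. Its covariance $R(n):=\E[h_nh_0^\top]$ satisfies
\begin{equation}\label{eq:gf}
 \sum_{n\ge0}z^nR(n+1)=\big(\Io+(1-z)\hat C(z)\big)^{-1}\hat C(z)\,\Io^{-1},\qquad\hat C(z):=\sum_{k\ge0}z^kC(k),
\end{equation}
for $z\in[0,1)$.
\end{theorem}

\begin{proof}
Suppose that $a(\theta,y)\to a(y)$ as $\theta\to\theta_*$, and that $\sup_{\mathcal U}|a(\theta,\cdot)|$ is $\mu$-integrable. The ergodic theorem, applied to $a$ and to $\sup_{|\theta-\theta_*|\le1/j}|a(\theta,\cdot)-a|$, gives
\begin{equation}\label{eq:erg}
 \frac1N\sum_ia(\hat\theta_N+h/\sqrt N,Y_i)\to\mu(a)\quad\text{locally uniformly in }h.
\end{equation}
We use this for countably many functions only, and we fix a data sequence for which it holds.

For functions of $(y,x)$ write $\langle\phi,\psi\rangle_*:=\int\Cov_{q_{\theta_*,y}}(\phi,\psi)\,\mu(\dd y)$, which is a matrix if they are vector valued, and $\|\phi\|_*^2:=\tr\langle\phi,\phi\rangle_*$. Let $K$ and $s$ be the local kernel and score at $\theta_*$, so that $\langle K^js,K^ks\rangle_*=C(j+k)$. Let $t$ be $s$ with each component truncated at a level $L\in\mathbb N$. Then $\|s-t\|_*\to0$ as $L\to\infty$. For bounded $\phi$ and $\theta=\hat\theta_N+h/\sqrt N$, put
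\[
 W(\phi;h,x):=\frac1{\sqrt N}\sum_i\big\{\phi(Y_i,x_i)-q_{\theta,Y_i}(\phi)\big\},\qquad Z(x):=W(t;0,x).
\]
In Steps 1--3, $h_n$ denotes $\sqrt N(\theta_n-\hat\theta_N)$.

\emph{Step 1: the evolution of additive statistics.} By \eqref{eq:grad} and \eqref{eq:erg},
\begin{equation}\label{eq:shift}
 W(\phi;h',x)=W(\phi;h,x)-\langle\phi,s\rangle_*(h'-h)+o(1),
\end{equation}
uniformly in $x$ and locally uniformly in $h,h'$. Next put
\[
 D_n(\phi):=\frac1{\sqrt N}\sum_i\big\{\phi(Y_i,X_{n,i})-K_{\theta_n,Y_i}\phi(X_{n-1,i})\big\}.
\]
Then
\begin{equation}\label{eq:imp}
 W(\phi;h_n,X_n)=W(K\phi;h_n,X_{n-1})+D_n(\phi)+o_P(1).
\end{equation}
Indeed, the error is $W((K_{\theta_n}-K)\phi;h_n,X_{n-1})$. Since $(\theta_n,X_{n-1})\sim\Pi_N$, its summands are independent and centred given $\theta_n$. Its second moment is thus at most the $\pi_N$-integral of $N^{-1}\sum_iq_{\theta,Y_i}(|(K_{\theta,Y_i}-K)\phi|^2)$. This average is bounded, and it tends to zero by \eqref{eq:erg}.

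Given $\theta_n$ and the past, the summands of $D_n$ are independent, centred and $O(N^{-1/2})$. The conditional covariance of $D_n(\phi)$ and $D_n(\psi)$ is
\[
 \frac1N\sum_i\big\{K_{\theta_n,Y_i}(\phi\psi^\top)-(K_{\theta_n,Y_i}\phi)(K_{\theta_n,Y_i}\psi)^\top\big\}(X_{n-1,i}).
\]
Given $\theta_n$ alone, this is an average of bounded independent terms. By \eqref{eq:erg} it converges in probability to $\langle\phi,\psi\rangle_*-\langle K\phi,K\psi\rangle_*$. So the conditional characteristic function of any finite family of variables $D_n(\phi)$ converges in probability to a deterministic Gaussian one. The same holds for $W(\cdot\,;h_0,X_0)$ given $h_0$, with covariance $\langle\phi,\psi\rangle_*$.

Iterating \eqref{eq:shift} and \eqref{eq:imp} gives
\begin{equation}\label{eq:iter}
 Z(X_n)=\xi_n^N+\langle t,s\rangle_*h_n-\sum_{j=1}^n\langle K^{n+1-j}t,s\rangle_*(h_j-h_{j-1})+o_P(1),
\end{equation}
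where $\xi^N_n:=W(K^nt;h_0,X_0)+\sum_{j=1}^nD_j(K^{n-j}t)$.

\emph{Step 2: the conditional law of the parameter.} We claim that
\begin{equation}\label{eq:cond}
 \lim_{L\to\infty}\limsup_{N\to\infty}\E\big\|\Pi_N(\dd h\mid X_0)-\mathcal N(\Ic^{-1}Z(X_0),\Ic^{-1})\big\|_\TV=0 .
\end{equation}
Let $Q_h$ be the law of $x$ given $h$. Let $\tilde Q_h:=e^{h\cdot Z-\Lambda_N(h)}Q_0$, where $\Lambda_N$ normalizes. Both are product measures. Write $r_\theta=\sqrt{q_{\theta,Y_i}}$. The square roots of their $i$th densities are, respectively,
\[
 r_{\hat\theta_N}+\frac h{\sqrt N}\cdot\int_0^1\nabla r_{\hat\theta_N+uh/\sqrt N}\,\dd u
 \quad\text{and}\quad
 r_{\hat\theta_N}\Big\{1+\frac{h\cdot(t-q_{\hat\theta_N,Y_i}(t))}{2\sqrt N}+O(N^{-1})\Big\}.
\]
As $\theta\to\theta_*$, the function $\nabla r_\theta$ converges pointwise to $\frac12s\,r_{\theta_*}$. Its norm converges by Assumption~\ref{as:cont}, so the convergence holds in $\mathrm L^2(\nu)$. By \eqref{eq:erg}, the sum over $i$ of the squared $\mathrm L^2(\nu)$ distances between the two square roots tends to $\frac14\|h\cdot(s-t)\|_*^2$. Squared Hellinger distance is subadditive over products, so
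\[
 \limsup_N\|Q_h-\tilde Q_h\|_\TV\le|h|\,\|s-t\|_* .
\]
Thus $\Pi_N$ is within $O(\|s-t\|_*)+o(1)$ of $\varphi(h)\,\dd h\,\tilde Q_h(\dd x)$ in total variation. The mean distance between their conditional laws given $x$ is at most twice as large.

Under the second measure, the conditional density of $h$ is proportional to $\varphi(h)e^{h\cdot Z-\Lambda_N(h)}$. Here $\Lambda_N\ge0$ by Jensen's inequality, and $\Lambda_N(h)\to\frac12h^\top\langle t,t\rangle_*h$. By dominated convergence, this density converges in $\mathrm L^1$ to that of $\mathcal N(J^{-1}Z,J^{-1})$, where $J=\Io+\langle t,t\rangle_*$, uniformly for $Z$ in compact sets. By \eqref{eq:iter}, $Z(X_0)$ has a centred Gaussian limit whose covariance is bounded in $L$. Since $J\to\Ic$ as $L\to\infty$, the claim follows.

\emph{Step 3: passage to the limit.} By a diagonal argument, let $L=L_N\to\infty$ so slowly that the expectation in \eqref{eq:cond} tends to zero and the convergences in probability of Step 1 persist for the functions $K^jt$, with $s$ in place of $t$ in their limits.

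Modify the chain by making the parameter update target $\mathcal N(\Ic^{-1}Z(x),\Ic^{-1})$. We claim that this changes the law of any fixed number of steps by $o(1)$ in total variation. For the exact update, this follows from \eqref{eq:cond} and the stationarity of the original chain. For RWM kernels $H,\tilde H$ with target densities $g,\tilde g$, we use in addition that
\[
 \int g(h)\,\|H(h,\cdot)-\tilde H(h,\cdot)\|_\TV\,\dd h\le3\|g-\tilde g\|_{\mathrm L^1}.
\]
This holds because $g(h)$ times the acceptance probability equals $\min\{g(h),g(h')\}$. The convergences in probability of Step 1 therefore hold for the modified chain too.

In the modified chain, $h_{n+1}=\Psi(h_n,Z(X_n),\omega_{n+1})$ for a fixed map $\Psi$ and independent noise variables $\omega_n$. By successive conditioning, $h_0$, $W(\cdot\,;h_0,X_0)$, the $\omega_n$ and the $D_n$ converge jointly to independent limits. The limit of $(\xi_n^N)$ is Gaussian, and for $m\le n$ its covariance is
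\[
 C(m+n)+\sum_{j=1}^m\big\{C(m+n-2j)-C(m+n-2j+2)\big\}=C(n-m).
\]
The map $\Psi$ is continuous except where the uniform variable of the Metropolis test equals the acceptance ratio, which is a null event. Equation \eqref{eq:iter} and the continuous mapping theorem now give, by induction on $n$, the joint convergence of $(h_n,Z(X_n))$ to the stated process.

\emph{Step 4: the exact update.} In the limit $\Ic h_n=Z_{n-1}+\eta_n$ with independent $\eta_n\sim\mathcal N(0,\Ic)$. Substituting \eqref{eq:Z} gives \eqref{eq:gle} with $\zeta_n=\xi_{n-1}+\eta_n$. Multiplying by $h_0^\top$ and taking expectations gives
\begin{equation}\label{eq:rec}
 \Io R(n+1)=\sum_{k=0}^nC(n-k)\big(R(k)-R(k+1)\big),\qquad R(0)=\Io^{-1}.
\end{equation}
Taking generating functions yields \eqref{eq:gf}.
\end{proof}

\subsection{Convergence rate and asymptotic variance}
The results of this subsection are proved in Appendix~\ref{app:limit}. Let $d_N(n)$ be \eqref{eq:d} for the target $\Pi_N$, and put $\rho(n):=\|\Io^{1/2}R(n)\Io^{1/2}\|$.

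\begin{theorem}\label{thm:rate}
Let Assumptions~\ref{as:bvm} and~\ref{as:cont} hold.
\begin{enumerate}
\item[(i)] For either parameter update, $\lim_n\limsup_Nd_N(n)=0$ if and only if $C(k)\to0$. This is the case if $K_{\theta_*,y}$ is ergodic for $\mu$-almost every $y$.
\item[(ii)] For the exact update and each $n\ge1$, every limit point of $d_N(n)^2$ lies between $\frac17\rho(2n-1)$ and $\frac14\rho(2n-1)$.
\item[(iii)] There is $c>0$ with $\rho(n+1)\ge c\|C(n)\|$ for all $n$. If $C(k)=O(k^{-\alpha})$ for some $\alpha>0$, then $\rho(n)=O(n^{-\alpha})$. If $k^\alpha C(k)\to C_\infty$, then $n^\alpha R(n)\to\Io^{-1}C_\infty\Io^{-1}$.
\end{enumerate}
\end{theorem}

The joint chain behaves differently. In the next statement, $1/2$ is the largest possible value.

\begin{proposition}\label{prop:joint}
Let Assumptions~\ref{as:bvm} and~\ref{as:cont} hold, and suppose that the spectral gap of $K_{\theta_*,y}$ has $\mu$-essential infimum zero. Then for any $H_1$ and every $n$,
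\[
 \lim_{N\to\infty}\ \sup\{\|P_{1,2}^ng\|:\ g\in\mathrm L_0^2(\Pi_N),\ \|g\|_\osc\le1\}=\tfrac12 .
\]
\end{proposition}

The asymptotic variance depends on all lags, so its limit requires control of the tails.

\begin{assumption}\label{as:cheeger}
The densities $\varphi_N$ converge to $\varphi$ locally uniformly. There is $c_0<\infty$ such that $\inf_{m\in\R}\varphi_N(|u-m|)\le c_0\,\varphi_N(|\nabla u|)$ for all large $N$ and all bounded locally Lipschitz $u$.
\end{assumption}

\begin{assumption}\label{as:tail}
The function $\sum_k\sup_{\theta\in\mathcal U}\tr C_{\theta,y}(k)$ is $\mu$-integrable. The functions $\theta\mapsto N^{-1}\sum_i\sum_k\tr C_{\theta,Y_i}(k)$ have bounded $\mathrm L^2(\pi_N)$ norms as $N\to\infty$.
\end{assumption}

\begin{theorem}\label{thm:var}
Let Assumptions~\ref{as:bvm}--\ref{as:cheeger} hold, and recall that $\Omega=C(0)+2\sum_{k\ge1}C(k)$.
\begin{enumerate}
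\item[(i)] If $\tr\Omega=\infty$, then $N\avar(P_{1,2},a\cdot\theta)\to\infty$ for some coordinate vector $a$, whatever $H_1$ is.
\item[(ii)] Let Assumption~\ref{as:tail} hold, and let Assumption~\ref{as:H1} hold with $\tau_1$ independent of $N$. For $a\in\R^p$ and $b=\Io^{-1}a$, every limit point of $N\avar(P_{1,2},a\cdot\theta)$ lies between $b^\top(\Ic+\Omega)b$ and $b^\top(\tau_1\Ic+\Omega)b$. In particular,
\[
 \lim_{N\to\infty}N\avar(P_2,a\cdot\theta)=a^\top\Io^{-1}(\Ic+\Omega)\Io^{-1}a .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The costs of the two inexact updates add in (ii), whereas comparisons of spectral gaps multiply them. The formula also gives a tuning rule for $P_2$. Since $\Omega$ is the average over $y$ of the asymptotic variance of $s_{\theta_*,y}$ under $K_{\theta_*,y}$, each local kernel should be tuned separately, to estimate the mean of its own score in the direction $b$.
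\end{remark}

\section{Toy Example: Normal Means}\label{sec:toy}
Let $x_i\mid\theta\sim\mathcal N(\theta,1)$ and $y_i\mid x_i\sim\mathcal N(x_i,1)$, with a flat prior. Then $\pi=\mathcal N(\bar y,2/N)$ and $q_{\theta,i}=\mathcal N((\theta+y_i)/2,1/2)$. Let $K_{\theta,i}$ be the Gaussian autoregression with invariant law $q_{\theta,i}$ and coefficient $\lambda_i\in[0,1)$. We have $C_{\theta,i}(k)=\lambda_i^k/2$.

\begin{proposition}
The variance bound of Corollary~\ref{cor:tensor} is attained for every $N$:
\[
 \avar(P_2,\theta)=\Big(1+\frac2N\sum_{i=1}^N\frac1{1-\lambda_i}\Big)\Var_\pi(\theta).
\]
\end{proposition}
\begin{proof}
Let $f=\theta-\bar y$ and $g=\frac2N\sum_ix_i/(1-\lambda_i)$. Then $g-P_2g=\bar x-\bar y=P_2f$. Also $\langle f,P_2^ng\rangle\to0$, by Lemma~\ref{lem:basic} and Corollary~\ref{cor:tensor}. Hence $\sum_{n\ge1}c_n(f)=\langle f,g\rangle=N^{-1}\sum_i(1-\lambda_i)^{-1}\|f\|^2$.
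\end{proof}

Now draw the $y_i$ from the model, and let the gaps $1-\lambda_i$ be independent with distribution function $u^\alpha$ on $[0,1]$, regarded as part of the data. The smallest gap is of order $N^{-1/\alpha}$. Yet $C(k)\asymp k^{-\alpha}$, so the parameter has limiting rate $n^{-\alpha}$. Its integrated autocorrelation time stays bounded exactly when $\alpha>1$.

\section{Bayesian Hierarchical Model}\label{sec:hier}
Consider a regression with Gaussian random effects,
\[
 \theta\sim\mathcal N(0,V_0),\qquad x\mid\theta\sim\mathcal N(\mathbf U\theta,\Id),\qquad p(y_i\mid x_i)\propto e^{-\ell_i(x_i)}.
\]
Here $\mathbf U$ is an $N\times p$ design matrix with rows $\mathbf u_i^\top$, and each $\ell_i$ is convex and $C^1$. Poisson and binomial responses with canonical links and arbitrary counts are included. We update $\theta$ exactly, and each $x_i$ by one untuned RWM step with $\mathcal N(0,1)$ increments.

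\begin{proposition}
Let $\lambda$ be the largest eigenvalue of $V_0\mathbf U^\top\mathbf U$. There is a universal constant $c$ such that, for all $N$, $p$, $\ell_1,\dots,\ell_N$, $f\in\mathrm L^2_0(\pi)$ and $n\ge1$,
\[
 \avar(P_2,f)\le(1+c\lambda)\|f\|^2,\qquad\|P_2^nf\|^2\le\frac{1+c\lambda}n\,\|f\|^2 .
\]
\end{proposition}
\begin{proof}
The local score is $\mathbf u_i(x_i-q_{\theta,i}(x_i))$. By the Brascamp--Lieb inequality \cite{BL}, the variance $\sigma^2$ of $q_{\theta,i}$ is at most $1$. Secchi and Zanella \cite[Theorem 1(b)]{SZ} consider a density on $\R$ with a strictly convex $C^1$ potential and variance $\sigma^2$. They show that RWM with $\mathcal N(0,\sigma^2)$ increments has conductance, and hence spectral gap, bounded below by a universal constant. Let $c_*>0$ be the bound on the gap.

The $\mathcal N(0,1)$ density is at least $\sigma$ times the $\mathcal N(0,\sigma^2)$ density. Comparing Dirichlet forms, $K_{\theta,i}$ has gap at least $c_*\sigma$. Hence
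\[
 \sum_kC_{\theta,i}(k)\preceq\frac{\sigma^2}{c_*\sigma}\,\mathbf u_i\mathbf u_i^\top\preceq\frac1{c_*}\mathbf u_i\mathbf u_i^\top,\qquad
 \Sigma_\theta(1)\preceq\frac2{c_*}\mathbf U^\top\mathbf U\preceq\frac{2\lambda}{c_*}V_0^{-1}.
\]
The marginal likelihood is log-concave by Pr\'ekopa's theorem, so \cite{BL} gives $\Var_\pi(u)\le\pi(\nabla u^\top V_0\nabla u)$. Thus $\kappa(z)\le2\lambda/c_*$ for all $z$, and Theorem~\ref{thm:main} applies.
\end{proof}

The dependence on $\lambda$ is optimal: when all $\ell_i=0$, the exact Gibbs sampler has integrated autocorrelation time $1+2\lambda$ for a linear $f$. The same quantity governs exact data augmentation for probit regression \cite{AZ2}. The joint chain obeys no bound in terms of $\lambda$, since for $\ell_1(x)=mx^2$ the acceptance rate of $x_1$ tends to zero as $m\to\infty$. Such a coordinate does not slow the parameter, because it carries little missing information.

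\section{Data Augmentation for Diffusion Processes}\label{sec:diff}
The sampler of \cite[Section 7]{GRW} updates the path between consecutive observations by IMH with Brownian bridge proposals. These kernels are ergodic, because the Girsanov weights are positive. Whenever the statistical model satisfies Assumptions~\ref{as:bvm} and~\ref{as:cont}, Theorem~\ref{thm:rate} therefore gives bounded mixing of the parameter as the time horizon grows. No upper bound on the weights is needed.

\subsection{Ornstein--Uhlenbeck Process Example}
Let $\dd\mathsf X_t=-\theta\mathsf X_t\,\dd t+\dd B_t$ be observed at times $0,\Delta,\dots,N\Delta$. The data come from the stationary process with $\theta_*>0$, and we put $Y_i=(\mathsf X_{(i-1)\Delta},\mathsf X_{i\Delta})$. The prior is Gaussian and we condition on $\mathsf X_0$, so $\theta$ can be updated exactly.

The latent variable $x_i$ is the path minus its linear interpolant, and $\nu$ is the law of the Brownian bridge. Write $Q$ for the integral of the squared path over one interval. The conditional density, which is also the IMH weight, is
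\[
 q_{\theta,y}=e^{-\theta^2Q/2}/\mathcal Z_\theta(y),\qquad\mathcal Z_\theta(y):=\nu(e^{-\theta^2Q/2}).
\]

\begin{theorem}\label{thm:ou}
Let $t_*=\theta_*\Delta/2$, and let $\alpha$ be the unique positive root of
\begin{equation}\label{eq:alpha}
 \alpha\tanh t_*=1+\sqrt{1+\alpha}\,\tanh\big(t_*\sqrt{1+\alpha}\big).
\end{equation}
Then $\alpha>3$, and the following hold almost surely for the sampler $P_2$.
\begin{enumerate}
\item[(i)] $N\avar(P_2,\theta)\to(\Ic+\Omega)/\Io^2<\infty$.
\item[(ii)] Both $\liminf_Nd_N(n)^2$ and $\limsup_Nd_N(n)^2$ equal $n^{-\alpha+o(1)}$ as $n\to\infty$.
\item[(iii)] The joint chain does not mix in bounded time, in the sense of Proposition~\ref{prop:joint}.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:ou}.
\end{proof}

\begin{remark}
The polynomial rate is a large-sample effect. For fixed $N$, the conditional mean and variance of $\theta$ are bounded uniformly in the path, and $K_{\theta,y}(x,\dd x')\ge e^{-\theta^2Q(x')/2}\nu(\dd x')$. The path chain thus satisfies a Doeblin condition, and $P_2$ is uniformly ergodic. For fixed $N$, this improves the bound of order $\exp(-c\log^2n)$ in \cite[Section 7.1]{GRW}.
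\end{remark}

\appendix
\section{Technical Proofs}

\subsection{Proofs for Section~\ref{sec:limit}}\label{app:limit}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
After a linear change of parameter we may assume that $\Io=\Id$. Then $R(n)$ is symmetric by \eqref{eq:gf}, and $\rho(n)=\|R(n)\|$.

\emph{Part (ii).} Let $a$ be a unit vector, and let $f$ be the centred indicator of $\{a\cdot h>0\}$. By Theorem~\ref{thm:limit} and Sheppard's formula, $c_n(f)\to\arcsin(a^\top R(n)a)/(2\pi)$. Lemma~\ref{lem:basic} then shows that $R(n)$ is positive semidefinite and nonincreasing. It also gives the lower bound, when $a$ is a top eigenvector of $R(2n-1)$.

For the upper bound, note that given $X_0,\dots,X_{n-1}$ the variables $h_0$ and $h_n$ are independent, with laws $\Pi_N(\cdot\mid X_0)$ and $\Pi_N(\cdot\mid X_{n-1})$. Let $\Phi f(z)$ be the integral of $f$ under $\mathcal N(\Ic^{-1}z,\Ic^{-1})$. By \eqref{eq:cond} with $L=L_N$,
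\[
 \E[f(h_0)f'(h_n)]=\E\big[\Phi f(Z(X_0))\,\Phi f'(Z(X_{n-1}))\big]+o(1),
\]
uniformly over measurable $f,f'$ bounded by $1$. The functions $\Phi f$ are uniformly bounded and uniformly Lipschitz, and $(Z(X_0),Z(X_{n-1}))$ converges in law. So the right side converges uniformly in $f,f'$. Taking $f,f'$ continuous identifies the limit as the expectation under the limit law of $(h_0,h_n)$. The maximal correlation of two jointly Gaussian vectors is their largest canonical correlation \cite{KR}, which here is $\rho(n)$. A function of oscillation at most $1$ has variance at most $1/4$. Hence $c_n(f)\le\rho(n)/4+o(1)$ uniformly over the functions in \eqref{eq:d}, and Lemma~\ref{lem:basic} gives the upper bound.

\emph{Part (i), exact update.} Both $R(n)$ and $C(k)$ have monotone limits. Multiplying \eqref{eq:gf} by $1-z$ and letting $z\uparrow1$ gives $R(\infty)=(\Id+C(\infty))^{-1}C(\infty)$. The equivalence now follows from (ii). If $K_{\theta_*,y}$ is ergodic, positivity and the spectral theorem give $C_{\theta_*,y}(k)\to0$. Dominated convergence then gives $C(k)\to0$.

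\emph{Part (i), RWM update.} Write $d_N^{\rm ex}$ for the exact update. For $z\in[0,1)$, Lemma~\ref{lem:basic} and the bound $c_n(f)\le d_N(n)$ give
\[
 (1-z^{2m})\,d_N^{\rm ex}(m)^2\le(1-z)\sum_nz^nd_N(n).
\]
Letting $N\to\infty$, then $m\to\infty$, then $z\uparrow1$ shows that $C(k)\to0$ is necessary.

For sufficiency, RWM on $\mathcal N(0,\Ic^{-1})$ has a spectral gap $\gamma>0$ \cite[Theorem 1]{ALPW2}. For a function bounded by $1$, the variance and the RWM Dirichlet form are both Lipschitz in the target density with respect to the $\mathrm L^1$ norm, with universal constants. So \eqref{eq:cond} gives
\begin{equation}\label{eq:rwm}
 \langle g,(\Id-H_1)g\rangle\ge\gamma\|g-G_1g\|^2-o(1)\quad\text{uniformly over }|g|\le1 .
\end{equation}
Let $f$ be as in \eqref{eq:d}. For some $k<n$, the function $g=P_{1,2}^kf$ satisfies
\[
 \frac1n\ge\|g\|^2-\|H_1H_2g\|^2\ge\|g-H_2g\|^2+\langle H_2g,(\Id-H_1)H_2g\rangle .
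\]
Applying \eqref{eq:rwm} to $H_2g$ gives $\|g-P_2g\|\le(1+\gamma^{-1/2})n^{-1/2}+o(1)$. By Lemma~\ref{lem:basic},
\[
 \|P_{1,2}^nf\|^2\le\langle f,g\rangle\le\langle f,P_2^mg\rangle+m\|g-P_2g\|\le d_N^{\rm ex}(m)+m\|g-P_2g\| .
\]
Now let $N$, $n$ and $m$ tend to infinity, in that order.

\emph{Part (iii).} Put $U(n):=R(n)-R(n+1)\succeq0$, so that $\sum_n\|U(n)\|\le p$. By \eqref{eq:rec},
\begin{equation}\label{eq:conv}
 R(n+1)=\sum_{k=0}^nC(n-k)U(k),\qquad U(0)=(\Id+C(0))^{-1}.
\end{equation}
Each term has nonnegative trace. The term $k=0$ gives the lower bound.

Suppose that $C(k)=O(k^{-\alpha})$. The matrices $V(k):=C(k-1)-C(k)$ are nonincreasing, so $V(k)=O(k^{-\alpha-1})$. By \eqref{eq:gf}, $\sum_nz^nU(n)$ is the inverse of $\Id+C(0)-\sum_{k\ge1}z^kV(k)$. Differentiating in $z$ gives
\[
 nU(n)=\sum_{i+j+k=n,\ k\ge1}U(i)\,kV(k)\,U(j).
\]
Let $m_n:=\max_{k\le n}k^{\alpha+1}\|U(k)\|$. The terms with $k\ge n/3$ contribute $O(n^{-\alpha})$. In the other terms $i$ or $j$ is at least $n/3$, and they contribute $O(m_{n-1}n^{-\alpha-1})\sum_{k\le n}k^{-\alpha}$. Hence $n^{\alpha+1}\|U(n)\|\le O(1)+o(1)\,m_{n-1}$, so $(m_n)$ is bounded. Since $R(\infty)=0$, summation gives $R(n)=O(n^{-\alpha})$.

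Finally, multiply \eqref{eq:conv} by $n^\alpha$. The terms with $k>n/2$ contribute $O(n^{-1})\sum_{j\le n}\|C(j)\|=o(1)$. If $k^\alpha C(k)\to C_\infty$, the remaining terms tend to $C_\infty\sum_kU(k)=C_\infty$ by dominated convergence.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:joint}]
Fix a rational $\epsilon>0$. Since $\mathcal X$ is Polish, one countable family of bounded functions is dense in every $\mathrm L^2(q_{\theta_*,y})$. Some member $\psi$ of this family has Dirichlet form less than $\epsilon$ times its variance, for all $y$ in a set $E$ with $\mu(E)>0$. A multiple $\phi$ of $\mathbf 1_E(y)\psi(x)$ then satisfies $\|\phi\|_*=1$ and $\langle\phi,\phi-K\phi\rangle_*\le\epsilon$.

Let $w(x):=W(\phi;0,x)$. By Step 1 of the proof of Theorem~\ref{thm:limit}, $w(X_0)$ has a centred Gaussian limit with variance at least $1$. Given $\theta_1$, the summands of $w(X_1)-w(X_0)$ are independent and centred. So \eqref{eq:erg} gives $\limsup_N\E|w(X_1)-w(X_0)|^2\le2\epsilon$. For any $\delta>0$, the probability that $w(X_0)$ and $w(X_n)$ differ in sign is therefore at most $\delta+2n^2\epsilon/\delta^2+o(1)$.

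The centred indicator $g$ of $\{w>0\}$ thus satisfies
\[
 \tfrac12\|P_{1,2}^ng\|\ge\langle g,P_{1,2}^ng\rangle\ge\tfrac14-\delta-2n^2\epsilon/\delta^2-o(1).
\]
Let $\epsilon\to0$, and then $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
We use $h$ as the parameter and write $\|\cdot\|_r$ for the norm of $\mathrm L^r(\varphi_N)$. Let $u$ be bounded and locally Lipschitz with median $m$. Assumption~\ref{as:cheeger} applied to $|u-m|^r\sgn(u-m)$, followed by H\"older's inequality, gives
\begin{equation}\label{eq:Lr}
 \|u-m\|_r\le rc_0\|\nabla u\|_r,\qquad r\ge1 .
\end{equation}
Applied to truncations of $|h|$, this shows that each moment of $h$ is bounded as $N\to\infty$.

Let $f$ be the centred version of $a\cdot h$. For the exact update we then have $c_n(f)\to a^\top R(n)a$. By Lemma~\ref{lem:basic} and Fatou's lemma,
\[
 \liminf_N\avar(P_{1,2},f)\ge\liminf_N\avar(P_2,f)\ge a^\top\Big(\Io^{-1}+2\sum_{n\ge1}R(n)\Big)a .
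\]
Together with Theorem~\ref{thm:rate}(iii), this proves (i). If $\Omega$ is finite, the right side equals $b^\top(\Ic+\Omega)b$ by \eqref{eq:gf}. This is the lower bound in (ii).

For the upper bound, we first check that $C_{\theta,y}(k)$ is continuous at $\theta_*$. Write $r_\theta=\sqrt{q_{\theta,y}}$. The contractions $\phi\mapsto r_\theta K_{\theta,y}(\phi/r_\theta)$ of $\mathrm L^2(\nu)$ converge strongly as $\theta\to\theta_*$. Indeed, by Assumption~\ref{as:cont} they converge on the dense set of functions $\psi r_{\theta_*}$ with $\psi$ bounded. Since $s_{\theta,y}r_\theta$ converges in $\mathrm L^2(\nu)$, continuity follows. Let $\Sigma^N_h$ be the matrix $\Sigma(1)$ of Section~\ref{sec:comp} for the parameter $h$. By \eqref{eq:add}, \eqref{eq:erg} and Assumption~\ref{as:tail},
\[
 \Sigma^N_h\to\tau_1\Imis+\Omega\ \text{ locally uniformly},\qquad\limsup_N\|\tr\Sigma^N_h\|_2<\infty .
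\]

Let $\chi$ be smooth and compactly supported, with $0\le\chi\le1$, $|\nabla\chi|\le1$, and $\chi=1$ on the ball of radius $\ell$. Integration by parts shows that $v_0:=(\varphi/\varphi_N)\chi b$ is a flow for
\[
 f_0:=-\frac{\operatorname{div}(\varphi\chi b)}{\varphi_N}=\frac\varphi{\varphi_N}\,(\chi\,a\cdot h-b\cdot\nabla\chi).
\]
Lemma~\ref{lem:flow} gives
\[
 \limsup_\ell\limsup_N\avar(P_{1,2},f_0)\le\tau_1b^\top\Io b+b^\top(\tau_1\Imis+\Omega)b=b^\top(\tau_1\Ic+\Omega)b .
\]
The remainder $f_1:=f-f_0$ is centred. By the moment bounds and local uniform convergence, $\lim_\ell\limsup_N\|f_1\|_4=0$. By \eqref{eq:Lr},
\[
 |\varphi_N(f_1\bar g)|\le\tfrac43c_0\|f_1\|_4\|\nabla\bar g\|_{4/3}
\]
for bounded $g$, and the last norm is finite by \eqref{eq:grad}. The Hahn--Banach theorem yields a flow $v_1$ for $f_1$ with $\|v_1\|_4\le\frac43c_0\|f_1\|_4$. A second application of Lemma~\ref{lem:flow} gives
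\[
 \avar(P_{1,2},f_1)\le\tau_1\|f_1\|_4^2+\|v_1\|_4^2\,\|\tr\Sigma_h^N\|_2 .
\]
This vanishes as $N\to\infty$ and then $\ell\to\infty$. The triangle inequality for $\avar(P_{1,2},\cdot)^{1/2}$ completes the proof.
\end{proof}

\subsection{Proofs for Section~\ref{sec:diff}}\label{app:ou}

\begin{proof}[Proof of Theorem~\ref{thm:ou}]
We verify Assumptions~\ref{as:bvm}--\ref{as:tail} and the hypothesis of Proposition~\ref{prop:joint}, and we show that $C(k)=k^{-\alpha+o(1)}$. The three claims then follow from Theorem~\ref{thm:var}, Theorem~\ref{thm:rate} and Proposition~\ref{prop:joint}. Positive constants $c,c'$ may change from line to line.

\emph{Step 1: the posterior.} Put $m=e^{-\theta\Delta}$, $v=\int_0^\Delta e^{-2\theta u}\dd u$ and $\psi=-v'/v$. The function $\psi$ is decreasing, with values in $(0,2\Delta)$. Up to a constant, the negative log-likelihood is $N\ell_N$, where
\[
 2\ell_N(\theta)=\log v+\{v_N+\sigma_N^2(m-m_N)^2\}/v .
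\]
Here $m_N$ is the least squares coefficient, $v_N$ the residual variance and $\sigma_N^2$ the empirical second moment. They converge to $m(\theta_*)$, $v(\theta_*)$ and $1/(2\theta_*)$. Differentiating,
\[
 2\ell_N'=\psi\Big(\frac{v_N}v-1\Big)+\frac{\sigma_N^2}v(m_N-m)\{2\Delta m-\psi\,(m-m_N)\}.
\]
The expression in braces is positive once $m_N>0$. Fix $\delta>0$ and let $N$ be large. For $\theta\le\theta_*-\delta$ we get $2\ell_N'\le-c\,\psi(\theta_*)$. For $\theta\ge\theta_*+\delta$ we get $2\ell_N'\ge c\,\psi/v=c\,(1/v)'$. This is bounded away from zero, since $(1/v)'$ is positive, continuous and tends to $2$.

Near $\theta_*$, the function $\ell_N$ converges in $C^2$. Its limit has a critical point at $\theta_*$, with second derivative
\[
 \Io=\frac{\psi(\theta_*)^2}2+\frac{\Delta^2m(\theta_*)^2}{2\theta_*v(\theta_*)}>0 .
\]
The derivative of the Gaussian log-prior has the unfavourable sign only on a bounded set. So the posterior mode $\hat\theta_N$ tends to $\theta_*$, and for large $N$,
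\begin{equation}\label{eq:drift}
 -\sgn(\theta-\hat\theta_N)\,(\log\pi_N)'(\theta)\ge cN\min\{|\theta-\hat\theta_N|,1\}.
\end{equation}
By Taylor expansion and dominated convergence, $\varphi_N\to\varphi$ locally uniformly and in $\mathrm L^1$. Moreover \eqref{eq:drift} gives $\int_h^\infty\varphi_N\le c_0\varphi_N(h)$ for $h\ge0$, and likewise on the left. Hence $\varphi_N(|u-u(0)|)\le c_0\varphi_N(|u'|)$. This proves Assumptions~\ref{as:bvm} and~\ref{as:cheeger}.

\emph{Step 2: the local kernels.} For $y=(y_0,y_1)$ put $y_\pm=(y_1\pm y_0)/2$, and let $t=|\theta|\Delta/2$. Mehler's formula and the stationary law of the process give
\begin{align}
 \mathcal Z_\theta(y)&=\Big(\frac{2t}{\sinh2t}\Big)^{1/2}\exp\big\{-|\theta|\big(y_+^2\tanh t+y_-^2(\coth t-1/t)\big)\big\},\label{eq:mehler}\\
 \mu(\dd y)&\propto\exp\big\{-\theta_*\big(y_+^2(1+\tanh t_*)+y_-^2(1+\coth t_*)\big)\big\}\,\dd y.\label{eq:mu}
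\end{align}
The spectral gap of an IMH kernel is the reciprocal of the essential supremum of its weight \cite{Liu,ST}. Since $Q$ has essential infimum zero, the gap of $K_{\theta,y}$ is $\mathcal Z_\theta(y)$. At $\theta_*$ it tends to zero as $|y|\to\infty$, as Proposition~\ref{prop:joint} requires.

The score is $s_{\theta,y}=-\theta(Q-q_{\theta,y}(Q))$. The weight is nonincreasing in $Q$, so
\[
 C_{\theta,y}(0)\le\theta^2q_{\theta,y}(Q^2)\le\theta^2\nu(Q^2)\le c\,\theta^2(1+|y|^4).
\]
With dominated convergence, this gives Assumption~\ref{as:cont}. Next, $C_{\theta,y}(k)\le(1-\mathcal Z_\theta(y))^kC_{\theta,y}(0)$, and $1/\mathcal Z_\theta(y)\le\exp\{|\theta|(\Delta/2+y_+^2+y_-^2)\}$. Choose $\mathcal U$ with $\sup_{\mathcal U}|\theta|<\theta_*(1+\tanh t_*)$. Then \eqref{eq:mu} gives the first part of Assumption~\ref{as:tail}.

By the ergodic theorem, the average in the second part is bounded on $\mathcal U$. Off $\mathcal U$ it is at most $N^{c(1+|\theta|)}$, because $\max_{i\le N}|Y_i|^2=O(\log N)$. There \eqref{eq:drift} gives $\pi_N(\theta)\le c\sqrt N\,e^{-c'N|\theta-\hat\theta_N|}$. So the complement of $\mathcal U$ contributes $o(1)$, and Assumption~\ref{as:tail} holds.

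\emph{Step 3: moments of the weight.} From now on $\theta=\theta_*$. We write $w=q_{\theta_*,y}(x)$ for the weight and $\E$ for expectation under $\mu(\dd y)q_{\theta_*,y}(\dd x)$, which is the law of a stationary path on $[0,\Delta]$. For $r>0$ and $\beta=\sqrt{1+r}$ we have $\E w^r=\mu(\mathcal Z_{\beta\theta_*}/\mathcal Z_{\theta_*}^{1+r})$. By \eqref{eq:mehler} and \eqref{eq:mu}, this is finite exactly when
\[
 F(r):=1+\beta\tanh(\beta t_*)-r\tanh t_*>0\quad\text{and}\quad1+\beta\coth(\beta t_*)-r(\coth t_*-1/t_*)>0 .
\]
The first inequality implies the second, since $\coth t-1/t\le\tanh t\le\coth t$. The function $F$ is concave, by the partial fraction expansion of $\tanh$. It is positive at $r=0$ and at $r=3$, and it tends to $-\infty$. So \eqref{eq:alpha} has a unique positive root $\alpha>3$, and $\E w^r<\infty$ if and only if $r<\alpha$.

\emph{Step 4: the decay of $C(k)$.} Fix $y$ and write $q$, $K$, $s$ for the local objects. The rejection probability at weight $u$ is $\lambda(u)=1-q(1/\max\{w,u\})$, and $\lambda'(u)=q(w\le u)/u^2$. For $k\ge1$, the formula of Smith and Tierney \cite{ST} states that
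\[
 K^k(x,\dd x')=\lambda(w(x))^k\delta_x(\dd x')+q(\dd x')\int_{\max\{w(x),w(x')\}}^\infty\frac{k\lambda(u)^{k-1}}{u^2}\,\dd u .
\]
Therefore
\[
 C_{\theta_*,y}(k)=q\big(s^2\lambda(w)^k\big)+\int_0^\infty\frac{k\lambda(u)^{k-1}}{u^2}\,q\big(s\mathbf 1_{\{w\le u\}}\big)^2\dd u .
\]
Since $s$ is centred, $q(s\mathbf 1_{\{w\le u\}})^2\le q(s^2)\,q(w\le u)\,q(w>u)$. The integral thus lies between $0$ and $q(s^2)\,q(\lambda(w)^k)$.

By Jensen's inequality, $1/(1-\lambda(w))\le w+q(w)$. So for $1\le r<\alpha$ we have $\E(1-\lambda(w))^{-r}<\infty$, and hence $\E\lambda(w)^k=O(k^{-r})$. The score has moments of all orders. H\"older's inequality now gives $C(k)=O(k^{-r})$ for every $r<\alpha$.

Conversely, $\lambda(u)\ge1-1/u$, so $C(k)\ge\frac14\E[s^2\mathbf 1_{\{w\ge k\}}]$ for $k\ge2$. By \eqref{eq:mehler}, both $\log w$ and $s$ are, up to constants, quadratic forms in a centred Gaussian process. Diagonalize $\log w=\text{const}+\sum_j\kappa_jg_j^2$, with independent standard normal $g_j$ and $\sum_j|\kappa_j|<\infty$. By Step 3 the largest coefficient, say $\kappa_1$, equals $1/(2\alpha)$.

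Condition on the part of the process that is independent of $g_1$. The score is then a polynomial $\sigma(g_1)$ of degree at most two, and with positive probability it is not the zero polynomial. Every nonzero polynomial satisfies $\inf_x\int_x^{x+1}\sigma^2>0$. So there is an event of positive probability, independent of $g_1$, on which this infimum is at least $c$ and $\log w\ge g_1^2/(2\alpha)-c'$. Put $x_k=\{2\alpha(\log k+c')\}^{1/2}$. Integrating over $g_1\in[x_k,x_k+1]$ gives
\[
 C(k)\ge c\,e^{-(x_k+1)^2/2}=k^{-\alpha-o(1)}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{And} C.~Andrieu. On random- and systematic-scan samplers. \emph{Biometrika}, 103, 2016.
\bibitem{ALPW} C.~Andrieu, A.~Lee, S.~Power and A.~Q. Wang. Comparison of Markov chains via weak Poincar\'e inequalities with application to pseudo-marginal MCMC. \emph{Ann. Statist.}, 50, 2022.
\bibitem{ALPW2} C.~Andrieu, A.~Lee, S.~Power and A.~Q. Wang. Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. \emph{Ann. Appl. Probab.}, 34, 2024.
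\bibitem{ARZ} F.~Ascolani, G.~O. Roberts and G.~Zanella. Scalability of Metropolis-within-Gibbs schemes for high-dimensional Bayesian models. arXiv:2403.09416, 2024.
\bibitem{AZ} F.~Ascolani and G.~Zanella. Dimension-free mixing times of Gibbs samplers for Bayesian hierarchical models. \emph{Ann. Statist.}, 52, 2024.
\bibitem{AZ2} F.~Ascolani and G.~Zanella. Mixing times of data-augmentation Gibbs samplers for high-dimensional probit regression. arXiv preprint, 2025.
\bibitem{BCR} F.~Barthe, P.~Cattiaux and C.~Roberto. Concentration for independent random variables with heavy tails. \emph{Appl. Math. Res. Express}, 2005.
\bibitem{BL} H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.}, 22, 1976.
\bibitem{CNW} J.~Chover, P.~Ney and S.~Wainger. Functions of probability measures. \emph{J. Analyse Math.}, 26, 1973.
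\bibitem{CFP} T.~A. Courtade, M.~Fathi and A.~Pananjady. Existence of Stein kernels under a spectral gap, and discrepancy bounds. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 55, 2019.
\bibitem{DLR} A.~P. Dempster, N.~M. Laird and D.~B. Rubin. Maximum likelihood from incomplete data via the EM algorithm. \emph{J. R. Stat. Soc. B}, 39, 1977.
\bibitem{GRW} M.~Gao, G.~O. Roberts and A.~Q. Wang. Weak Poincar\'e inequalities for two-component deterministic-scan Metropolis-within-Gibbs samplers. arXiv:2602.14692, 2026.
\bibitem{Kam} K.~Kamatani. Local consistency of Markov chain Monte Carlo methods. \emph{Ann. Inst. Statist. Math.}, 66, 2014.
\bibitem{KV} C.~Kipnis and S.~R.~S. Varadhan. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. \emph{Comm. Math. Phys.}, 104, 1986.
\bibitem{KR} A.~N. Kolmogorov and Yu.~A. Rozanov. On strong mixing conditions for stationary Gaussian processes. \emph{Theory Probab. Appl.}, 5, 1960.
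\bibitem{LLH} V.~Lindahl, J.~Lidmar and B.~Hess. Riemann metric approach to optimal sampling of multidimensional free-energy landscapes. \emph{Phys. Rev. E}, 98, 2018.
\bibitem{Liu} J.~S. Liu. Metropolized independent sampling with comparisons to rejection sampling and importance sampling. \emph{Stat. Comput.}, 6, 1996.
\bibitem{MDO} F.~Maire, R.~Douc and J.~Olsson. Comparison of asymptotic variances of inhomogeneous Markov chains with application to Markov chain Monte Carlo methods. \emph{Ann. Statist.}, 42, 2014.
\bibitem{QJW} Q.~Qin, N.~Ju and G.~Wang. Spectral gap bounds for reversible hybrid Gibbs chains. arXiv:2312.12782, 2023.
\bibitem{SR} S.~K. Sahu and G.~O. Roberts. On convergence of the EM algorithm and the Gibbs sampler. \emph{Stat. Comput.}, 9, 1999.
\bibitem{SZ} C.~Secchi and G.~Zanella. Spectral gap of Metropolis-within-Gibbs under log-concavity. arXiv:2509.26175, 2025.
\bibitem{SC} D.~A. Sivak and G.~E. Crooks. Thermodynamic metrics and optimal paths. \emph{Phys. Rev. Lett.}, 108, 2012.
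\bibitem{ST} R.~L. Smith and L.~Tierney. Exact transition probabilities for the independence Metropolis sampler. Technical report, 1996.
\bibitem{Zw} R.~Zwanzig. Nonlinear generalized Langevin equations. \emph{J. Stat. Phys.}, 9, 1973.
\end{thebibliography}

\end{document}
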